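# A Resolution-Free Proof of Safe Reduction of Examples in Relational Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Examples in relational learning can often be shortened without changing which hypotheses cover them. Kuželka, Szabóová and Železný justify such reductions by a theorem: clauses that are θ-subsumed by the same function-free Horn clauses of treewidth at most $k$ are entailed by the same theories built from such clauses. Their proof combines the subsumption theorem for SLD-resolution with an analysis of treewidth under unification and resolution. We give a short, self-contained proof that uses no derivations. It copies literals along one fixed tree and defines a countermodel from the copies. The proof applies to arbitrary examples, Horn or not. We also show that the printed statement fails when exactly one of the two examples is a tautology, and we prove it in every other case.

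**Keywords** Relational learning · Safe reduction · Bounded treewidth

## 1 Introduction

Smaller examples make relational learning cheaper. In learning from entailment, an example is a clause $e$, and a hypothesis $\mathcal H$ covers it if $\mathcal H\models e$. We may therefore replace $e$ by a shorter clause whenever no admissible hypothesis tells the two apart.

Kuželka, Szabóová and Železný studied such replacements for hypotheses of bounded treewidth, first for theories whose clauses do not resolve with one another [9], and then for Horn theories [10]. Their main theorem [10, Proposition 8] says that it suffices to compare examples by θ-subsumption with *single* clauses of bounded treewidth. The proof imports the subsumption theorem for SLD-resolution [12] to turn an entailment into a derivation. It then shows that a suitably chosen most general unifier does not increase treewidth, and that tree decompositions of two clauses can be joined into one of their resolvent. This takes six lemmas [10, Lemmas 3–8]. We know of no different published proof of the statement.

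The closest related results concern Datalog. Programs with boundedly many variables per rule unfold into queries of bounded treewidth, and their answers are preserved by existential pebble games [5,6,8]. To reach the theorem from there, one must first rewrite clauses of small treewidth, which may have any number of variables, into such programs. One must also account for constants and for the positive literals of the examples.

The main contribution of this paper is a proof that needs no proof calculus, no unification and no rewriting of the theory. We define *copies* of literals and check two facts. A clause made of copies of literals of $e$ has small treewidth and θ-subsumes $e$. An instance of a clause of small treewidth can be copied so that it remains an instance. Now suppose that $\mathcal H$ entails no Horn clause made of copies of literals of $e$. Declaring an atom true when $\mathcal H$ forces all of its copies then gives a model of $\mathcal H$ that falsifies $e$. The only lemma shared with [10] is the classical fact that the variables of a literal lie in one bag [3], and we include its short proof.

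The tree of copies is not new. It is the *unravelling* used for guarded logics [7] and, in another form, for pebble games [1]. Giving one name to each connected set of occurrences of a variable in a tree appears in the work of Chaudhuri and Vardi [4]. Lutz and Wolter [11] study the analogous invariance of Horn description logics under the name *unraveling tolerance*. What we add is the direct argument for clauses of bounded treewidth.

A second, minor contribution is a correction. The statement in [10] overlooks a degenerate case involving tautologies, and we determine exactly when it holds.

Section 2 fixes the terminology and Section 3 defines copies. Section 4 states the theorem, Section 5 applies it to the reduction algorithms, and Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries: Logic, Treewidth, Bounded Subsumption

We use a countable first-order language without equality. A *clause* is a finite set of literals, read as their universally quantified disjunction. It is *Horn* if it has at most one positive literal, called its *head*. The atoms of its negative literals form its *body*. A clause is *function-free* if all its arguments are variables or constants. It is a *tautology* if it contains an atom together with its negation.

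### 2.1 Entailment and θ-subsumption

We write $A\preceq_\theta B$ if $A\theta\subseteq B$ for some substitution $\theta$. This implies $A\models B$.

Every set $M$ of atoms, possibly containing variables, can be read as an interpretation. Its domain is the set of all terms, and constants and function symbols denote themselves. Valuations are then substitutions, and an atom $q$ is true under $\sigma$ exactly when $q\sigma\in M$. Two facts are immediate.

- **(M1)** $M$ is a model of a Horn clause $C$ if, for every $\sigma$ such that the body of $C\sigma$ lies in $M$, the clause $C$ has a head $h$ and $h\sigma\in M$.
- **(M2)** $M$ is not a model of a clause $e$ if it contains every atom negated in $e$ and no positive literal of $e$. Indeed, the identity valuation falsifies $e$.

By (M2), the empty theory entails only tautologies.

### 2.2 Tree Decompositions and Treewidth

**Definition 1 (Tree decomposition)** A tree decomposition of a clause $C$ is a finite tree whose nodes $s$ carry *bags* $\beta(s)\subseteq vars(C)$ such that:

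- every variable of $C$ lies in some bag;
- any two variables occurring in one literal lie in a common bag;
- the nodes whose bags contain a given variable form a connected set.

The clause has *treewidth at most $k$* if it has a tree decomposition whose bags have at most $k+1$ elements.

Throughout, $k\ge 0$ is fixed and $X_k$ is the set of function-free Horn clauses of treewidth at most $k$.

### 2.3 Bounded Subsumption and Safe Equivalence

**Definition 2 (x-equivalence, safe equivalence [10])** We write $A\preceq_{X_k}B$ if every clause of $X_k$ that θ-subsumes $A$ also θ-subsumes $B$. If this holds in both directions, then $A$ and $B$ are *x-equivalent*, written $A\approx_{X_k}B$. They are *safely equivalent* if $(\mathcal H\models A)\Leftrightarrow(\mathcal H\models B)$ for every theory $\mathcal H\subseteq X_k$.

## 3 Copies of Literals

The following construction is the same for all theories and all examples.

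Let $T$ be the tree whose nodes are the finite sequences of sets of at most $k+1$ terms. Each sequence is joined to its extensions by one entry. The *label* $\lambda(u)$ of a node $u$ is its last entry, and the empty sequence has the empty label.

For each non-constant term $t$, split the nodes whose labels contain $t$ into connected components $K$. Assign pairwise distinct variables $Z_{t,K}$ to the countably many pairs $(t,K)$.

**Definition 3 (Copy)** For a non-constant term $t\in\lambda(u)$, put $t^u=Z_{t,K}$, where $K$ is the component containing $u$. For a constant $c$, put $c^u=c$ at every node $u$. If all non-constant arguments of a literal $l$ lie in $\lambda(u)$, then replacing each argument $t$ by $t^u$ gives a literal $l^u$, called a *copy* of $l$.

By construction:

> (∗) If $t$ lies in the label of every node of a connected set, then $t^u$ is the same for all nodes $u$ of that set.

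*Example 1* Let $k=1$ and $e=\neg p(A,B)\vee\neg p(B,C)\vee\neg p(C,A)$. Follow a path in $T$ with the labels $\{A,B\}$, $\{B,C\}$, $\{C,A\}$, and copy one literal at each node. Up to the names of variables, the result is
$$\neg p(A_1,B_1)\vee\neg p(B_1,C_1)\vee\neg p(C_1,A_2).$$
The variable $A$ receives two names because it is missing from the middle label. Thus the triangle opens into a path.

## 4 Safe Equivalence of Learning Examples

The theorem rests on the fact that an entailment is witnessed by a single clause of $X_k$. In this section, examples may have any treewidth, any number of positive literals, and function symbols.

**Proposition 1** *Let $\mathcal H\subseteq X_k$ and let $e$ be a clause that is not a tautology. If $\mathcal H\models e$, then there is $D\in X_k$ with $\mathcal H\models D$ and $D\preceq_\theta e$.*

Proposition 8 of [10] asserts that any two x-equivalent clauses are safely equivalent. Read literally, it has a counterexample.

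*Example 2* Let $q=p(V_1,\dots,V_{k+2})$ with distinct variables $V_i$. Let $e=q\vee\neg q$ and $\widehat e=q$. A literal that can be instantiated to $q$ or $\neg q$ has $k+2$ distinct variables, so it occurs in no clause of $X_k$ (see Lemma 1). Hence the empty clause is the only member of $X_k$ that θ-subsumes $e$ or $\widehat e$, and $e\approx_{X_k}\widehat e$. However, the empty theory entails $e$ and does not entail $\widehat e$.

The gap in [10] is at the end of the proof of its Lemma 3, which appeals to a symmetry that is absent when just one clause is a tautology. The next proposition is the theorem of [10] with this unavoidable exception made explicit.

**Proposition 2 (Main theorem)** *Let $e\approx_{X_k}\widehat e$. Then $e$ and $\widehat e$ are safely equivalent, unless exactly one of them is a tautology, in which case they are not. The exception cannot occur if every literal of $e$ and $\widehat e$ has at most $k+1$ distinct non-constant arguments.*

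## 5 Safe Reduction by Local Consistency

For completeness, we also derive the algorithmic consequence drawn in [10]. The proof of the main theorem does not depend on this section.

For function-free clauses $A$ and $B$, write $A\lhd_k B$ if there is a non-empty family $F$ of maps, each from a set of at most $k+1$ variables of $A$ to terms of $B$, such that:

- $lf\in B$ whenever $l\in A$ and $f\in F$ is defined on $vars(l)$;
- $F$ is closed under restriction;
- every $f\in F$ defined on at most $k$ variables extends within $F$ to any further variable of $A$.

For fixed $k$, the $k$-consistency algorithm decides this relation in polynomial time [2]. The two reduction algorithms of [10] repeat the following steps on a current clause $A$.

1. **Literal elimination.** Replace $A$ by $A\setminus\{l\}$, where $l\in A$, if $A\lhd_k A\setminus\{l\}$.
2. **Literal substitution.** Replace $A$ by $A\vartheta$, where $\vartheta$ maps one variable of $A$ to another term of $A$, if $A\vartheta\lhd_k A$.

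In view of Example 2, we reject any step that creates a tautology.

**Proposition 3** *Let $e$ be a function-free clause that is not a tautology. For fixed $k$, applying these steps to $e$ in any order until none is available takes polynomial time and yields a clause safely equivalent to $e$.*

## 6 Conclusions

Safe reduction under Horn theories of bounded treewidth can be justified without studying resolution. One tree of copies and one countermodel replace the subsumption theorem and the analysis of unifiers and resolvents. The argument also covers non-Horn examples, which the statement in [10] admits but its Lemma 4 excludes.

## A Propositions and Proofs

**Lemma 1 (Clique containment, cf. [3])** *In a tree decomposition of $C$, the variables of each literal $l\in C$ lie in a single bag.*

*Proof* We may assume that $l$ has a variable. Root the tree. For each variable $V$, let $top(V)$ be the highest node whose bag contains $V$. Choose $V\in vars(l)$ with $top(V)$ deepest. Any $W\in vars(l)$ shares the bag of some node $s$ with $V$. Both $top(W)$ and $top(V)$ lie on the path from the root to $s$, so $top(V)$ lies between $top(W)$ and $s$. By connectedness, $W\in\beta(top(V))$. ∎

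The next two lemmas are the facts about copies announced in the introduction.

**Lemma 2 (Projection)** *A clause $D$ consisting of copies of literals of $e$ is function-free, has treewidth at most $k$, and θ-subsumes $e$.*

*Proof* Copies are function-free, and the substitution $Z_{t,K}\mapsto t$ maps each $l^u$ to $l$. Write each literal of $D$ as $l^u$ and take a finite subtree of $T$ containing these nodes $u$. Give each node $v$ of the subtree the bag $\{t^v:t\in\lambda(v)\}\cap vars(D)$. Bags have at most $k+1$ elements, and the bag of $u$ contains $vars(l^u)$. A variable $Z_{t,K}$ of $D$ occurs exactly on the intersection of the subtree with $K$, which is connected. ∎

**Lemma 3 (Lifting)** *For every $C\in X_k$ and every substitution $\sigma$, there is a substitution $\tau$ such that $l\tau$ is a copy of $l\sigma$ for all $l\in C$. If $C$ has a head $h$, then $h\tau$ can be any prescribed copy of $h\sigma$.*

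*Proof* Let $(h\sigma)^u$ be the prescribed copy. If none is prescribed, let $u$ be any node of $T$. Take a tree decomposition of $C$ with bags of size at most $k+1$. Root it at a node $r$, chosen by Lemma 1 so that $vars(h)\subseteq\beta(r)$ if there is a head. For a node $s$ reached by the path $r=s_0,\dots,s_m=s$, let $\varphi(s)$ be the sequence $u$ followed by $\beta(s_0)\sigma,\dots,\beta(s_m)\sigma$. Then $\varphi$ maps adjacent nodes to adjacent nodes of $T$, and $\lambda(\varphi(s))=\beta(s)\sigma$.

For $V\in vars(C)$, define
$$V\tau=(V\sigma)^{\varphi(s)}\qquad\text{for any } s \text{ with } V\in\beta(s).$$
These nodes $s$ form a connected set, so by (∗) the choice does not matter.

Each $l\in C$ has $vars(l)\subseteq\beta(s)$ for some $s$, by Lemma 1. Since $l$ is function-free, $l\tau=(l\sigma)^{\varphi(s)}$ for every such $s$. Finally, if $(h\sigma)^u$ was prescribed, the labels of the adjacent nodes $u$ and $\varphi(r)$ both contain all non-constant arguments of $h\sigma$. So (∗) gives $h\tau=(h\sigma)^{\varphi(r)}=(h\sigma)^u$. ∎

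**Proposition 1.** *Let $\mathcal H\subseteq X_k$ and let $e$ be a clause that is not a tautology. If $\mathcal H\models e$, then there is $D\in X_k$ with $\mathcal H\models D$ and $D\preceq_\theta e$.*

*Proof* Let $E$ be the set of all copies of literals of $e$. By Lemma 2, it suffices to show that $\mathcal H$ entails some Horn clause contained in $E$. Suppose that it entails none. We construct a model of $\mathcal H$ that is not a model of $e$.

Call an atom $a$ *forced* if $\mathcal H\models a\vee N$ for some finite set $N$ of negative literals of $E$. Put
$$M=\{q:\neg q\in e\}\ \cup\ \{q: q\text{ has a copy, and all copies of } q\text{ are forced}\}.$$
Every copy $a$ of an atom of $M$ is forced: for atoms of the first set, take $N=\{\neg a\}$.

*$M$ is a model of $\mathcal H$.* Let $C\in\mathcal H$, let the body of $C\sigma$ lie in $M$, and take $\tau$ from Lemma 3. The body atoms of $C\tau$ are copies of atoms of $M$, so they are forced. Let $N$ be the union of the sets witnessing this. In a model of $\mathcal H$, every valuation that falsifies $N$ makes the body of $C\tau$ true. If $C$ had no head, this would give $\mathcal H\models N$, contrary to our supposition. So $C$ has a head $h$, and $\mathcal H\models h\tau\vee N$. Thus $h\tau$ is a forced copy of $h\sigma$. By Lemma 3 it can be any copy of $h\sigma$, so $h\sigma\in M$ and (M1) applies.

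*$M$ is not a model of $e$.* Every atom negated in $e$ lies in $M$. Let $q$ be a positive literal of $e$. It is not in the first set, because $e$ is not a tautology. It is not in the second, because a forced copy $a$ of $q$ would give a Horn clause $a\vee N\subseteq E$ entailed by $\mathcal H$. So (M2) applies.

This contradicts $\mathcal H\models e$. ∎

**Proposition 2.** *Let $e\approx_{X_k}\widehat e$. Then $e$ and $\widehat e$ are safely equivalent, unless exactly one of them is a tautology, in which case they are not. The exception cannot occur if every literal of $e$ and $\widehat e$ has at most $k+1$ distinct non-constant arguments.*

*Proof* Suppose that neither clause is a tautology, and let $\mathcal H\subseteq X_k$ entail $e$. The clause $D\in X_k$ from Proposition 1 θ-subsumes $e$, and hence also $\widehat e$. So $\mathcal H\models D\models\widehat e$. The converse is symmetric. If both clauses are tautologies, every theory entails both. If exactly one is, the empty theory separates them.

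For the last claim, let $e$ contain $q$ and $\neg q$, where $q$ has at most $k+1$ distinct non-constant arguments. Then $q$ has a copy $a$. By Lemma 2, the clause $a\vee\neg a$ lies in $X_k$ and θ-subsumes $e$. It therefore θ-subsumes $\widehat e$, which is then a tautology. The same holds with $e$ and $\widehat e$ exchanged. ∎

This completes the proof of the main theorem. The remaining proof uses the standard link between local consistency and treewidth [5].

**Proposition 3.** *Let $e$ be a function-free clause that is not a tautology. For fixed $k$, applying the steps of Section 5 to $e$ in any order until none is available takes polynomial time and yields a clause safely equivalent to $e$.*

*Proof* We first show that $A\lhd_k B$ implies $A\preceq_{X_k}B$. Let $F$ witness $A\lhd_k B$, and let $C\sigma\subseteq A$ with $C\in X_k$. Root a tree decomposition of $C$ with bags of size at most $k+1$. Going down the tree, choose $f_s\in F$ whose domain is the set of variables in $\beta(s)\sigma$. At the root, extend the empty map. At any other node, restrict the parent's map to the common variables and then extend it.

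By connectedness, $V\sigma f_s$ is the same for all $s$ with $V\in\beta(s)$. Call this term $V\tau$. The variables of each $l\in C$ lie in some bag $\beta(s)$, so $l\tau=l\sigma f_s\in B$. Hence $C\preceq_\theta B$.

We also have $A\setminus\{l\}\preceq_\theta A\preceq_\theta A\vartheta$, and θ-subsumption implies $\preceq_{X_k}$. So both kinds of step preserve x-equivalence. No tautology is created, and Proposition 2 gives safe equivalence.

Each step lowers the sum of the numbers of literals and variables. Finding a step takes polynomially many $k$-consistency tests, so the total time is polynomial. ∎
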